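\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{\LARGE \bf A Three-Path Criterion for Frequency Control and Congestion Management with Nonlinear Line Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrective control can replace preventive (N-1) dispatch only if it finds a secure operating point, in guaranteed time, whenever the reserves allow one. This paper determines when such a control exists for lossless sine flows at fixed voltages. Fix the graph and the buses that have finite upper or lower control limits. A control whose commands depend continuously on the disturbance and approach a secure dispatch uniformly exists for all line parameters and limit values if and only if no bus limited from above is joined by three internally disjoint paths to another bus limited from below. In that case an explicit neighbor-to-neighbor scheme does the task exponentially fast from any initial state. It needs local inertia and damping, but only a lag bound for the stable linear turbines, which may have any order. Frequency is restored and overloads are cleared on every trajectory that keeps synchronism. In the opposite case there are parameters, with arbitrarily small angles, for which even a centralized continuous control that knows the disturbance fails. For $n\ge10$ buses and a common angle limit $\gamma$ with $n\gamma^2\le1/2$, the worst-case overload that continuous redispatch must accept is of order $n\gamma^3$, and a DC design attains this order.
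\end{abstract}

\section{INTRODUCTION}
After a disturbance, a power system must return its frequency to the nominal value and bring every line back within its limit. Operators secure the second requirement in advance, by an (N-1) dispatch that leaves room for any single outage. This room is paid for at all times. If feedback could be relied on to clear overloads before lines trip, the cheaper (N-0) dispatch would be enough.

Unified Control \cite{MZL}, \cite{ZMLB} was proposed for this purpose, and a related scheme is given in \cite{WL}. Khamisov, Bialek and Dymarsky \cite{KBD} drive it by a local estimate of the disturbance, which takes the swing dynamics out of the loop. They work with DC flows and a second order turbine-governor model, and leave nonlinear line flows and higher order generator models as open problems.

For nonlinear flows, frequency control without line limits is well developed \cite{TP}, \cite{KML}, and line limits have been included for acyclic networks \cite{SPS}. On meshed networks, Unified Control with sine flows was studied by eigenvalues and simulation in \cite{KCBL}. Feedback optimization \cite{HH} reaches critical points of the nonconvex dispatch problem under time-scale separation. These results do not guarantee that a secure state of a meshed network is found whenever one exists.

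The static problem shows where the difficulty lies. The set of feasible injections is not convex \cite{LH}. Convex relaxations are exact, and false local optima are absent, under conditions that mainly cover radial networks \cite{ZT}, \cite{ZL}. In general, feasibility is strongly NP-hard \cite{BV}; that proof uses a bridge circuit with two separated operating modes. In linear networks the Wheatstone bridge is the obstruction to flow directions being independent of the resistances \cite{Du}, and cactus graphs are exactly those on which a nondegeneracy property of DC flow polytopes always holds \cite{BS}.

This paper gives an exact condition on the graph and the control limits. It has three results, all for lossless lines and fixed voltages.
\begin{enumerate}
\item Suppose that no bus with a finite upper control limit is joined by three internally disjoint paths to another bus with a finite lower limit. Then a distributed disturbance based scheme finds a secure dispatch exponentially fast whenever one exists. The grid follows it unless synchronism is lost. The turbines are stable and linear, of any order, and unknown apart from a lag bound.
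\item If the condition fails, then for some parameters and limits no control that depends continuously on the disturbance has a guaranteed settling time. Unlike NP-hardness, this obstruction already occurs on four buses and is not removed by computing power. Items 1 and 2 form Theorem \ref{main}.
\item For a common angle limit $\gamma$, $n\ge10$ buses and $n\gamma^2\le1/2$, the worst-case overload of the best continuous redispatch lies between $n\gamma^3/1000$ and $n\gamma^3/2$ (Theorem \ref{over}). The upper bound is attained by the DC problem of \cite{KBD} with relaxed line limits. So, in the worst case, using the sine law in the design gains at most a constant factor.
\end{enumerate}
Three aims of \cite{KBD} are not part of the scheme. Exact cost minimization is shown to be incompatible with continuity, for some parameters, on every graph with a cycle. Inter-area schedules that involve several lines, and frequency restoration when no secure state exists, are not treated.

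Section \ref{psm} gives the model, the aims and the main theorem. Section \ref{idea} contains the graph argument behind the control, and Section \ref{ctl} the control and its stability proof. Section \ref{lim} gives the impossibility results and the overload bounds. Section \ref{conc} concludes.

\section{The Power System Model}\label{psm}
\subsection{Notations}
The vector of ones is $\mathbf 1$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the maximum norm or the matrix norm it induces. Inequalities and scalar functions act on vectors elementwise. The projection of $x$ on the box $\underline y\le x\le\overline y$ is $[x]^{\overline y}_{\underline y}$, and $x_+=\max\{x,0\}$. The pseudoinverse of $X$ is $X^\dagger$. Two different vertices of a graph are called \emph{linked} if they are joined by three internally disjoint paths. One of the paths may be a single edge.

\subsection{Model description}
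The network is a connected simple graph $(V,E)$ with $n\ge2$ buses, incidence matrix $C$ and line parameters $B=\diag(b_e)\succ0$. The net power that the buses send into the lines is
\begin{equation}\label{F}
F(\theta)=CB\sin(C^T\theta).
\end{equation}
Phase angles $\theta$ are real numbers and are not reduced modulo $2\pi$. The dynamics are given by the structure preserving model \cite{BH} with turbines:
\begin{subequations}\label{sys}
\begin{align}
\dot\theta&=\omega,\\
M\dot\omega&=-D\omega-F(\theta)+p^M+p^D,\label{swing}\\
p^M_i&=G_i(s)\,p^C_i,\quad i\in V.
\end{align}
\end{subequations}
The symbols have the following meanings:
\begin{itemize}
\item $\omega$ are frequency deviations, $p^C$ are control commands, and $p^M$ are the injections they produce.
\item $p^D$ is the unknown constant uncontrolled injection, called the disturbance.
\item $M\succeq0$ and $D\succ0$ are diagonal matrices of inertia and damping, with $M_i=0$ at load buses.
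\item $G_i$ is a finite-dimensional exponentially stable linear system with $G_i(0)=1$. Only a number $\tau>0$ is known such that
\begin{equation}\label{tau}
|G_i(s)-1|\le\tau|s|\quad\text{on the imaginary axis.}
\end{equation}
\end{itemize}
Every such $G_i$ satisfies (\ref{tau}) for some $\tau$. For the turbine and governor of \cite{KBD} one can take the sum of the two time constants. A fast load has $G_i=1$.

Control limits and line limits are
\begin{equation}\label{cl}
\underline p^C\le p^C\le\overline p^C,
\end{equation}
\begin{equation}\label{ll}
\underline\gamma\le C^T\theta\le\overline\gamma .
\end{equation}
Each \emph{window} $[\underline\gamma_e,\overline\gamma_e]$ is a subinterval of $[-\gamma,\gamma]$, where $0<\gamma<\pi/2$. It expresses a lower and an upper bound on the flow of line $e$. A window need not contain zero, so a scheduled flow on a line is allowed. A bus without control has $\underline p^C_i=\overline p^C_i=0$.

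Control limits may be infinite. Put
\[
V^+=\{i:\overline p^C_i<\infty\},\qquad V^-=\{i:\underline p^C_i>-\infty\}.
\]
We call $(V,E,V^+,V^-)$ the \emph{layout}. The \emph{data} are $B$, $M$, $D$, the $G_i$, the windows and the values of the finite control limits.

\subsection{Control aims}
An equilibrium of (\ref{sys}) has $\omega=0$ and $p^C=F(\theta)-p^D$. We call $\theta$ and this $p^C$ \emph{secure} if (\ref{cl}) and (\ref{ll}) hold. Let $\Theta(p^D)$ be the set of secure angle vectors and $\mathcal P(p^D)$ the set of secure dispatches. The disturbance is \emph{correctable} if these sets are not empty. For a given initial state, the aims are:
\begin{enumerate}
\item The limits (\ref{cl}) hold at all times.
\item $\dist(p^C(t),\mathcal P(p^D))\to0$, uniformly on bounded sets of correctable disturbances.
\item For each $t$, the command $p^C(t)$ depends continuously on $p^D$.
\item Each bus uses only its own measurements and messages from its neighbors.
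\end{enumerate}
Uniformity in aim 2 means that, for each tolerance, a settling time can be promised in advance. Aim 3 holds whenever the closed loop is a differential equation with locally Lipschitz dependence on the state and on $p^D$. The controller may be centralized, time varying and of any order.

A trajectory \emph{keeps synchronism} if $\|C^T\theta(t)\|_\infty\le\pi/2$ for all large $t$.

\begin{theorem}\label{main}
For any layout the following statements are equivalent.
\begin{enumerate}
\item[(a)] No bus of $V^+$ is linked to a bus of $V^-$.
\item[(b)] For all data, control (\ref{cnt}) below meets aims 1--4 from every initial state, and the convergence in aim 2 is exponential.
\item[(c)] For all data, some control meets aims 2 and 3 from some initial state.
\item[(d)] For all data and all correctable $p^D$, the set $\mathcal P(p^D)$ is connected.
\end{enumerate}
Suppose that they hold, $p^D$ is correctable and control (\ref{cnt}) is used. Then on every trajectory that keeps synchronism, $\omega$ tends to zero and $C^T\theta$ tends to a point satisfying (\ref{ll}), both exponentially.
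\end{theorem}

If every bus has both limits, (a) says that the graph is a cactus, that is, no line lies on two cycles. If $V^-$ or $V^+$ is empty, (a) holds on every graph. The case $V^-=\emptyset$ is known as load over-satisfaction \cite{LL}, \cite{ZT}.

Between these extremes, (a) restricts only buses that have at least three lines in one 2-connected block. In the New England system these are buses 2, 3, 4, 5, 6, 8, 11, 13, 14 and 17. Condition (a) holds there if these ten buses have no lower limit, whatever the limits of the other 29. It fails if all limits are finite, since buses 4 and 14 are linked.

Condition (a) survives the removal of lines. The theorem therefore applies again after any number of line outages that leave the network connected, once the end buses drop the lost lines from their computations.

\section{Idea of control}\label{idea}
\subsection{Violation of the limits}
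As in \cite{KBD}, the controller keeps a vector $\eta$ of virtual angles. Let $S(r)=\sin r$ for $|r|\le\gamma$, continued linearly with slope $\cos\gamma$ outside this interval. Put
\[
\hat F(\eta)=CB\,S(C^T\eta),\qquad L(\eta)=CB\diag\big(S'(C^T\eta)\big)C^T .
\]
The violations of the control limits and of the line limits are
\begin{equation}\label{res}
u=\hat F(\eta)-p^D-[\hat F(\eta)-p^D]^{\overline p^C}_{\underline p^C},\qquad
\mu=C^T\eta-[C^T\eta]^{\overline\gamma}_{\underline\gamma}.
\end{equation}
The function $\Phi(\eta)=\frac12|u|^2+\frac12|\mu|^2$ vanishes exactly on $\Theta(p^D)$, and
\[
\nabla\Phi=L(\eta)u+C\mu .
\]
The control moves $\eta$ down this gradient. Since $\Phi$ is not convex, we must show that the descent cannot stall.

\subsection{One-sided control limits}
Let $\theta^*$ be secure and $x=\theta^*-\eta$. Moving along $x$ reduces every line violation. It need not reduce the bus violations at first, because the tangent slopes of $S$ differ from its secant slopes.

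For the lines, however, only the order of the entries of $x$ matters. A bus with $u_i>0$ has to send out less power, so it has a neighbor $j$ with $x_j>x_i$. Replace $x$ by $e^{Kx}$ with $K$ large, as in the classical barrier for the maximum principle. The order is kept, and the higher neighbors now dominate the flow change at $i$, whatever the slopes are. This gives a descent direction when $u\ge0$. When $u\le0$, take $-e^{-Kx}$.

\subsection{Two-sided control limits}
When $u$ has both signs, the two changes of scale must be made in different parts of the graph and then matched. The next two lemmas do this.

Let $H$ be a 2-connected simple graph. A \emph{piece} is a nonempty proper subset $\Gamma$ of its edges such that at most two vertices meet both $\Gamma$ and its complement. These vertices are the \emph{terminals}. Any two edges of $H$ lie on a common cycle. Taking one edge in $\Gamma$ and one outside, we see that a piece has exactly two terminals, and that they are joined by a path in $\Gamma$ and by a path outside $\Gamma$. The first lemma is a form of the usual decomposition of a graph along two-vertex cuts.

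\begin{lem}\label{piece}
Let $H$ be 2-connected and have a vertex of degree at least 3. Then there is a piece $\Gamma$ containing a cycle such that any two vertices of $\Gamma$ with degree at least 3 in $H$ are linked in $H$.
\end{lem}
\begin{proof}
Some cycle misses some edge, and the remaining edges form a piece. Among pieces containing a cycle, choose $\Gamma$ with the fewest edges. Each terminal has at least two edges in $\Gamma$, since a single edge at a terminal could be removed. Add a new edge $e^*$ between the terminals and call the resulting multigraph $\hat\Gamma$. All its degrees are at least 2. Vertices of degree at least 3 in $H$ have degree at least 3 in $\hat\Gamma$. Let $i,j$ be two of them. It is enough to link them in $\hat\Gamma$, because $e^*$ can be replaced by a path outside $\Gamma$.

Suppose they are not linked, and let $k\le2$ be the number of edges $ij$ in $\hat\Gamma$. By Menger's theorem \cite{Di}, deleting these edges and a set $Z$ of at most $2-k$ other vertices separates $i$ from $j$. Let $A_i$ be the component of $i$ after the deletion. Let $\Gamma_i$ consist of the edges of $\hat\Gamma$, other than the edges $ij$, that have an end in $A_i$. Define $\Gamma_j$ in the same way.

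The sets $\Gamma_i$ and $\Gamma_j$ are disjoint, so we may assume $e^*\notin\Gamma_i$. Then $\Gamma_i$ is a nonempty subset of $\Gamma$. It is a proper subset, since it contains no edge at $j$. Its only vertices that can meet other edges of $H$ are those of $Z$ and, if $k\ge1$, the vertex $i$. Indeed, a terminal of $\Gamma$ can lie in $A_i$ only if $e^*$ is an edge $ij$.

For $k=2$ this gives a piece with at most one terminal, which is impossible. For $k\le1$, the piece $\Gamma_i$ has at most $2-k$ vertices of degree 1, all in $Z$, while $i$ has degree at least $3-k$ in it. A forest with a vertex of degree $r$ has at least $r$ leaves. So $\Gamma_i$ contains a cycle, contrary to the choice of $\Gamma$.
\end{proof}

Now let $H$ be any finite simple graph, with a weight $g_{ij}\ge0$ for each ordered pair of neighbors. The weights need not be symmetric, and the induction below uses this freedom. For a vector $y$ on the vertices, the \emph{inflow} at $i$ is
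\[
I_i(y)=\sum_j g_{ij}(y_j-y_i).
\]
Let $x$ be a vector on the vertices with distinct entries. We say that $j$ is higher than $i$ if $x_j>x_i$. A vector $y$ \emph{agrees} with $x$ if $y_i-y_j$ has the sign of $x_i-x_j$ on every edge.

\begin{lem}\label{order}
Let $P^+$ and $P^-$ be disjoint sets of vertices such that no vertex of $P^+$ is linked to a vertex of $P^-$. Suppose that each $i\in P^+$ has a higher neighbor $j$ with $g_{ij}>0$, and each $i\in P^-$ has a lower neighbor $j$ with $g_{ij}>0$. Then some $y$ agrees with $x$ and satisfies $I_i(y)>0$ on $P^+$ and $I_i(y)<0$ on $P^-$.
\end{lem}
\begin{proof}
Call the vertices of $P^+\cup P^-$ marked, and call the neighbors in the hypothesis their witnesses. We use induction on the number of vertices plus the number of marks. The statement is unchanged if we negate $x$ and $y$ and exchange $P^+$ with $P^-$. Take the first of the following cases that applies.

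\emph{Case 1: $P^-$ or $P^+$ is empty.} By symmetry let $P^-=\emptyset$, and take $y=e^{Kx}$. For $i\in P^+$,
\begin{equation}\label{exp}
e^{-Kx_i}I_i(y)=\sum_jg_{ij}\big(e^{K(x_j-x_i)}-1\big)\to+\infty\quad\text{as }K\to\infty .
\end{equation}

\emph{Case 2: a marked vertex $i$ has degree at most 2.} If its neighbors are all higher or all lower, its inequality holds for every $y$ that agrees with $x$. Remove its mark and apply induction.

Otherwise it has neighbors $\alpha,\beta$ with $x_\alpha>x_i>x_\beta$. We will set $y_i=ty_\alpha+(1-t)y_\beta$ with $0<t<1$, so that
\[
I_i(y)=\big((1-t)g_{i\alpha}-tg_{i\beta}\big)(y_\alpha-y_\beta).
\]
The first factor has the required sign for $t$ near 0 if $i\in P^+$, and for $t$ near 1 if $i\in P^-$. Fix such a $t$. Delete $i$ and insert the edge $\alpha\beta$ with weights $g_{\alpha\beta}=(1-t)g_{\alpha i}$ and $g_{\beta\alpha}=tg_{\beta i}$. Here and below, if the edge exists already, the new weights are added to the old ones.

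The inflows at $\alpha$ and $\beta$ are unchanged. If $i$ was a witness for one of them, the other now is. No new pair is linked. Induction gives $y$ with $y_\alpha>y_\beta$, and we extend it to $i$.

\emph{Case 3: $H$ is not 2-connected.} Components are treated separately. If $i$ is a cut vertex, write $H$ as the union of two smaller graphs $H_1,H_2$ that share only $i$. If $i$ is marked, let $H_1$ contain a witness of $i$, and mark $i$ only in $H_1$. Take solutions $y^1,y^2$, shifted to vanish at $i$. Then $y^1$ on $H_1$ and $\varepsilon y^2$ on $H_2$ is a solution for small $\varepsilon>0$.

\emph{Case 4: $H$ is 2-connected and all marked vertices have degree at least 3.} Take $\Gamma$ from Lemma \ref{piece}. Its marked vertices are pairwise linked, so by symmetry we may assume that none is in $P^-$. Let $\alpha,\beta$ be the terminals, with $x_\alpha>x_\beta$. Write $I^\Gamma$ for the inflow through edges of $\Gamma$. Call a vertex $i$ \emph{fed} if $\Gamma$ has an edge $ij$ with $x_j>x_i$ and $g_{ij}>0$. Every marked vertex of $\Gamma$ other than a terminal is fed. On $\Gamma$ put
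\[
z=\frac{e^{Kx}-e^{Kx_\beta}}{e^{Kx_\alpha}-e^{Kx_\beta}} .
\]
Then $z_\alpha=1$, $z_\beta=0$ and $z\ge-\delta_K$, where $\delta_K=(e^{K(x_\alpha-x_\beta)}-1)^{-1}\to0$. Let $\bar g$ be the sum of all weights. By these bounds and the computation in (\ref{exp}), for all large $K$
\begin{equation}\label{zb}
I^\Gamma_i(z)>0\ \text{ at fed vertices},\qquad I^\Gamma_\alpha(z)\ge-2\bar g,\qquad I^\Gamma_\beta(z)\ge-\bar g\delta_K .
\end{equation}

Put $z'=(z-1)_+$. Where $z_i\le1$ we have $z'_i=0$, so $I^\Gamma_i(z')\ge0$. Where $z_i>1$ we have $I^\Gamma_i(z')\ge I^\Gamma_i(z)$. Thus $I^\Gamma(z')\ge0$ at both terminals and at all fed vertices. Moreover, $I^\Gamma_\alpha(z')>0$ if $\alpha$ is fed.

Replace $\Gamma$ by one edge $\alpha\beta$, according to the following rules.
\begin{itemize}
\item Give it the weight $g_{\alpha\beta}=2\bar g$. If $\alpha$ is fed, remove its mark, if any.
\item If $\beta$ is fed, fix a large $K$ now and give it the weight $g_{\beta\alpha}=I^\Gamma_\beta(z)>0$. Otherwise take $g_{\beta\alpha}=0$ and leave $K$ free.
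\end{itemize}
The new graph has fewer vertices, because $\Gamma$ contains a cycle. Every marked vertex still has a witness. No new pair is linked, because $\Gamma$ contains a path between its terminals. Induction gives a solution $y$, with $\Delta=y_\alpha-y_\beta>0$. Extend it to $\Gamma$ by
\[
y=y_\beta+\Delta z+Rz',\qquad R\ge0 .
\]
This keeps the values at the terminals and agrees with $x$. The inflow is positive at marked vertices of $\Gamma$ other than the terminals, and is unchanged outside $\Gamma$. It remains to check the terminals, if they are marked.
\begin{itemize}
\item If $\beta$ is fed, its inflow is at least that in the smaller graph.
\item If $\beta$ is not fed, its inflow drops by at most $\bar g\delta_K\Delta$. The smaller problem does not depend on $K$ in this case, so we choose $K$ large enough to keep the inflow positive.
\item If $\alpha$ is not fed, its inflow is at least that in the smaller graph, by (\ref{zb}).
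\item If $\alpha$ is fed, we make its inflow positive by choosing $R$ large, after $K$.\qedhere
\end{itemize}
\end{proof}

The lemma gives a gradient inequality of the type introduced by Polyak \cite{Po}.

\begin{lem}\label{pl}
For any layout and data there is $\sigma>0$ with the following property. Let $p^D$ be correctable, and let $\eta$ be a point at which no bus with $u_i>0$ is linked to a bus with $u_j<0$. Then
\[
|\nabla\Phi(\eta)|^2\ge\sigma\,\Phi(\eta).
\]
Under condition (a) this holds for all $\eta\in\mathbb R^n$ and all correctable $p^D$.
\end{lem}
\begin{proof}
Assume $(u,\mu)\ne0$. Take $\theta^*\in\Theta(p^D)$ and $x=\theta^*-\eta$. If $\mu_e\ne0$, then $\mu_e(C^Tx)_e<0$. If $u_i>0$, then $\hat F_i(\theta^*)<\hat F_i(\eta)$. Since $\hat F_i(\eta)=\sum_jb_{ij}S(\eta_i-\eta_j)$ and $S$ is increasing, some neighbor has $x_j>x_i$. In the same way, if $u_i<0$, some neighbor has $x_j<x_i$. Perturb $x$ so that its entries are distinct and these strict inequalities remain true.

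Let $g$ be any line weights with $b_e\cos\gamma\le g_e\le b_e$, and let $L_g=C\diag(g)C^T$. Then $(L_gy)_i=-I_i(y)$. Apply Lemma \ref{order} with $P^\pm=\{i:\pm u_i>0\}$. It gives $y$ such that
\[
u_i(L_gy)_i<0\ \text{ if }u_i\ne0,\qquad \mu_e(C^Ty)_e<0\ \text{ if }\mu_e\ne0 .
\]
Let $(u',\mu')$ be any unit vector whose nonzero entries have the signs of the corresponding entries of $(u,\mu)$. Then $y^T(L_gu'+C\mu')<0$, so $L_gu'+C\mu'\ne0$.

The triples $(g,u',\mu')$ form a compact set that depends only on the sign pattern of $(u,\mu)$. Hence $|L_gu'+C\mu'|$ has a positive minimum on it. There are finitely many sign patterns, and $L(\eta)$ is one of the matrices $L_g$. The inequality follows. Finally, $u_i>0$ implies $i\in V^+$ and $u_i<0$ implies $i\in V^-$, which gives the last statement.
\end{proof}

\section{Control}\label{ctl}
The control replaces $p^D$ in (\ref{res}) by a filtered estimate $q$:
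\begin{subequations}\label{cnt}
\begin{align}
\dot q&=\kappa\big(M\dot\omega+D\omega+F(\theta)-p^C-q\big),\label{est}\\
p^C&=[\hat F(\eta)-q]^{\overline p^C}_{\underline p^C},\label{com}\\
\hat u&=\hat F(\eta)-q-p^C,\\
\mu&=C^T\eta-[C^T\eta]^{\overline\gamma}_{\underline\gamma},\\
\dot\eta&=-\frac{\kappa}{\ell^2}\big(L(\eta)\hat u+C\mu\big).
\end{align}
\end{subequations}
Here $F(\theta)$ is the measured electrical power. The constants satisfy
\begin{equation}\label{gain}
0<\kappa<\frac1{2\tau},\qquad \ell\ge2\max_i\sum_{e\ni i}b_e .
\end{equation}
The second condition makes $\ell$ a bound for the spectral norm of $L(\eta)$.

\subsection{Stability proof}
\begin{lem}\label{conv}
Let (a) hold and let $p^D$ be correctable. Under (\ref{cnt}), from any initial state, $\eta$ tends to some $\eta^*\in\Theta(p^D)$, and $p^C$ and $p^M$ tend to $F(\eta^*)-p^D$. The errors are at most $c\,e^{-\lambda t}$. The rate $\lambda>0$ does not depend on $p^D$ or on the initial state, and $c$ is bounded when these are bounded.
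\end{lem}
\begin{proof}
Put $w=p^M-p^C$ and $r=q-p^D$. By (\ref{swing}), equation (\ref{est}) reads $\dot r=\kappa(w-r)$. So the controller and the turbines form a closed system, with a locally Lipschitz right hand side, that does not involve $\theta$ or $\omega$. We estimate its three parts. Derivatives of $p^C$ are understood almost everywhere.

\emph{Turbines.} Write them together as $\dot\xi=A\xi+B_0p^C$, $p^M=C_0\xi+D_0p^C$, with $A$ Hurwitz. For $\zeta=\xi+A^{-1}B_0p^C$ we get
\[
\dot\zeta=A\zeta+A^{-1}B_0\dot p^C,\qquad w=C_0\zeta .
\]
The transfer matrix from $\dot p^C$ to $w$ is $\diag\big((G_i(s)-1)/s\big)$. Its $H_\infty$ norm is at most $\tau<1/(2\kappa)$. By the strict bounded real lemma \cite{GA}, there are $X\succ0$ and $c_0>0$ such that
\[
\frac d{dt}\zeta^TX\zeta\le\frac{|\dot p^C|^2}{4\kappa^2}-|w|^2-c_0|\zeta|^2 .
\]
From (\ref{com}), $|\dot p^C|\le\ell|\dot\eta|+|\dot r|$. Therefore
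\begin{equation}\label{e1}
\frac d{dt}\zeta^TX\zeta\le\frac{\ell^2|\dot\eta|^2+|\dot r|^2}{2\kappa^2}-|w|^2-c_0|\zeta|^2 .
\end{equation}

\emph{Estimator.} We have
\begin{equation}\label{e2}
\frac1\kappa\frac d{dt}|r|^2=2r^T(w-r)=|w|^2-|r|^2-\frac{|\dot r|^2}{\kappa^2}.
\end{equation}

\emph{Virtual angles.} Since $|\hat u-u|\le|r|$, we have $\dot\eta=-\kappa\ell^{-2}(\nabla\Phi+\delta)$ with $|\delta|\le\ell|r|$. Hence
\begin{equation}\label{e3}
\frac{\dot\Phi}\kappa=-\frac{|\nabla\Phi|^2+|\nabla\Phi+\delta|^2-|\delta|^2}{2\ell^2}
\le-\frac{|\nabla\Phi|^2}{2\ell^2}-\frac{\ell^2|\dot\eta|^2}{2\kappa^2}+\frac{|r|^2}2 .
\end{equation}

Take the Lyapunov function $V^0=\zeta^TX\zeta+(|r|^2+\Phi)/\kappa$. Adding (\ref{e1})--(\ref{e3}) gives
\[
\dot V^0\le-c_0|\zeta|^2-\frac{|r|^2}2-\frac{|\nabla\Phi|^2}{2\ell^2}.
\]
By Lemma \ref{pl}, $\dot V^0\le-2\lambda V^0$ for some $\lambda>0$ independent of $p^D$. Also $|\dot\eta|$ is at most a constant times $\sqrt{V^0}$. So the solution exists for all $t\ge0$, and $\eta$ converges exponentially to a point $\eta^*$ with $\Phi(\eta^*)=0$. At this point $\hat F=F$. The claims about $p^C$ and $p^M$ follow from (\ref{com}) and the decay of $r$ and $\zeta$. All constants in front of $e^{-\lambda t}$ are fixed multiples of $\sqrt{V^0(0)}$.
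\end{proof}

\begin{lem}\label{phys}
In the setting of Lemma \ref{conv}, on every trajectory that keeps synchronism, $\omega\to0$ and $C^T\theta\to C^T\eta^*$ exponentially.
\end{lem}
\begin{proof}
Put $v=p^M+p^D-F(\eta^*)$, which decays exponentially, and $\tilde F=F(\theta)-F(\eta^*)$. Then $M\dot\omega+D\omega=v-\tilde F$. Let $x=\theta-\eta^*-\beta(t)\mathbf 1$, with the scalar $\beta$ chosen so that $\mathbf 1^TDx=0$. Then $|\dot x|$ is at most a constant times $|\omega|$. We use the classical energy function \cite{BH}
\[
\mathcal E=\frac12\omega^TM\omega+\sum_eb_e\int_{(C^T\eta^*)_e}^{(C^T\theta)_e}\big(\sin a-\sin(C^T\eta^*)_e\big)\,da .
\]
The difference quotient of the sine between a point of $[-\pi/2,\pi/2]$ and a point of $[-\gamma,\gamma]$ lies between two positive constants. The graph is connected. So, for large $t$, both the sum in $\mathcal E$ and $x^T\tilde F$ lie between two positive multiples of $|x|^2$. Further,
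\[
\dot{\mathcal E}=-\omega^TD\omega+\omega^Tv,\qquad
\frac d{dt}\Big(x^TM\omega+\frac12x^TDx\Big)=\dot x^TM\omega-x^T\tilde F+x^Tv .
\]
For small $\varepsilon>0$, the function $V^1=\mathcal E+\varepsilon(x^TM\omega+\frac12x^TDx)$ lies between two positive multiples of $\omega^TM\omega+|x|^2$. It satisfies $\dot V^1\le-c_1V^1+c_2|v|^2$ with $c_1>0$. Hence $x$ and the generator frequencies decay exponentially. At load buses, $\omega_i=(v_i-\tilde F_i)/D_i$ decays as well.
\end{proof}

The synchronism assumption cannot be omitted. Two lightly damped generators with no control range form a driven pendulum, which can rotate forever although a secure equilibrium exists. If the lines follow the increasing law $S$ instead of the sine, the same proof applies to every trajectory.

\subsection{Infeasible case}
On any layout, a rest point of the controller and turbines has $q=p^D$ and $\nabla\Phi=0$. Suppose that $(u,\mu)\ne0$ there. If no bus with $u_i>0$ is linked to a bus with $u_j<0$, then Lemma \ref{pl} shows that the disturbance is not correctable. In particular, on any graph and with any limits, a stall at which $u$ does not take both signs proves that no secure redispatch exists.

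\subsection{Disturbance estimation and communication constraints}
Equation (\ref{est}) is the estimate of \cite{KBD}, with the turbine model replaced by the command itself and a filter added. Using $q-\kappa M\omega$ as the state avoids differentiating the frequency.

Bus $i$ needs $M_i$, $D_i$, its own limits, and the parameters and windows of its lines. It measures its frequency and electrical power, and exchanges $\eta_i$ and $\hat u_i$ with its neighbors. The gain conditions (\ref{gain}) do not involve the number of buses, although the rate $\lambda$ depends on the network.

Thus (\ref{cnt}) meets aim 4. It meets aim 1 by (\ref{com}), aim 3 because it is locally Lipschitz, and aim 2 by Lemma \ref{conv}. This proves (a)$\Rightarrow$(b). Lemma \ref{phys} proves the last statement of Theorem \ref{main}, and (b)$\Rightarrow$(c) is trivial.

For (a)$\Rightarrow$(d), start with $r=0$ and $\zeta=0$. The map $\eta(0)\mapsto\eta^*$ is continuous, as a locally uniform limit of continuous maps. It sends $\mathbb R^n$ into $\Theta(p^D)$ and fixes every point of $\Theta(p^D)$. So $\Theta(p^D)$ is connected, and so is its continuous image $\mathcal P(p^D)$.

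\section{Limits of continuous control}\label{lim}
The next two subsections use a bridge circuit with two operating modes, as does the hardness proof in \cite{BV}. What is added here is a curve of correctable disturbances that forces one mode at one end and the other mode at the other end.

Let $0<h<\pi/8$. For $|\nu|\le2h$ put
\[
d_\pm(\nu)=2\cos h\,\sin(\nu\pm h),\qquad
(t_1,t_2)=\begin{cases}(\nu+h,\ \nu-h),&\nu\ge0,\\ (\nu-h,\ \nu+h),&\nu\le0.\end{cases}
\]
At $\nu=0$ both choices are allowed. These \emph{nominal pairs} satisfy
\begin{equation}\label{nom}
\sin(t_1\pm h)+\sin(t_2\pm h)=d_\pm(\nu),\qquad |t_1|\le3h,\qquad|t_2|\le h .
\end{equation}
The derivative of $\arcsin(\cos h\sin a)$ with respect to $a$ is at most $\cos h$. Therefore
\begin{equation}\label{gap}
\arcsin\frac{d_+(\nu)}2-\arcsin\frac{d_-(\nu)}2\le2h\cos h<2h .
\end{equation}

\subsection{Linked buses}
\begin{lem}\label{neg}
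Let (a) fail and let $\gamma\in(0,\pi/2)$ be arbitrary. There are data, with windows of positive length in $[-\gamma,\gamma]$, a number $\delta>0$, and a continuous curve $p^D(\nu)$ of correctable disturbances on a compact interval, such that:
\begin{enumerate}
\item $\mathcal P(p^D(0))$ is disconnected.
\item Every continuous curve $p^C(\nu)$ has $\dist(p^C(\nu),\mathcal P(p^D(\nu)))\ge\delta$ for some $\nu$. The same holds for continuous curves $\theta(\nu)$ and the sets $\Theta(p^D(\nu))$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $i_-\in V^-$ and $i_+\in V^+$ be joined by internally disjoint paths $R_0,R_1,R_2$. The graph is simple, so we may assume that $R_1$ and $R_2$ have interior buses. Put $h=\gamma/5$. To a pair $(t_1,t_2)$ assign the angle vector
\begin{equation}\label{ref}
\theta_{i_\pm}=\pm h,\qquad\theta_i=-t_k\ \text{ inside }R_k\ (k=1,2),\qquad\theta_i=0\ \text{ elsewhere.}
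\end{equation}
The data depend on a small $\varepsilon>0$.
\begin{itemize}
\item The four end lines of $R_1$ and $R_2$ have $b_e=1$. The other lines at $i_-$ or $i_+$ have $b_e=\varepsilon$. All remaining lines have $b_e=1$.
\item On the lines of $R_0$, and on the lines of $R_1,R_2$ that are not end lines, the angle in (\ref{ref}) does not depend on $(t_1,t_2)$. Their windows consist of this one value. The end lines of $R_2$ have the window $[-2h,2h]$, and all other lines have $[-4h,4h]$. Every window is then widened by $\varepsilon$ on both sides.
\item $\underline p^C_{i_-}=-n\varepsilon$ and $\overline p^C_{i_+}=n\varepsilon$. The other finite control limits are $\pm2n$ and never bind.
\item $p^D_{i_\pm}(\nu)=d_\pm(\nu)$ for $|\nu|\le2h$, and $p^D_i=0$ at the other buses.
\end{itemize}
The dynamic parameters are arbitrary. By (\ref{nom}), the vector (\ref{ref}) of a nominal pair is secure. So every $p^D(\nu)$ is correctable.

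For an arbitrary $\theta$ define $t_k=h+\theta_{i_-}-\theta_{j_k}$, where $j_k$ is the neighbor of $i_-$ on $R_k$. First set $\varepsilon=0$ in the constraints. A secure $\theta$ then has $\theta_{i_+}-\theta_{i_-}=2h$, and its angles are constant inside each of $R_1$ and $R_2$. Hence $|t_2|\le h$ and
\begin{equation}\label{two}
\sum_{k=1}^2\sin(t_k-h)\ge d_-(\nu),\qquad\sum_{k=1}^2\sin(t_k+h)\le d_+(\nu).
\end{equation}
Three situations are impossible.
\begin{itemize}
\item $t_1=t_2$. Then (\ref{two}) gives $2h\le\arcsin(d_+/2)-\arcsin(d_-/2)$, contrary to (\ref{gap}).
\item $\nu=2h$ and $t_1\le t_2$. Then the first sum is at most 0, while $d_-=\sin2h>0$.
\item $\nu=-2h$ and $t_1\ge t_2$. Then the second sum is at least 0, while $d_+=-\sin2h<0$.
\end{itemize}
Normalize $\mathbf 1^T\theta=0$. The windows confine $(\nu,\theta)$ to a compact set, the three situations are closed conditions, and the constraints depend continuously on $\varepsilon$. So they remain impossible for some $\varepsilon\in(0,h)$, which we now fix.

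The compact set of pairs $(\nu,\theta)$ with $\theta$ secure therefore splits, by the sign of $t_1-t_2$, into disjoint compact sets $Z_+$ and $Z_-$. At $\nu=2h$ only $Z_+$ is present, and at $\nu=-2h$ only $Z_-$. At $\nu=0$ both are present, because of the two nominal pairs.

For different normalized $\theta,\theta'$ satisfying (\ref{ll}) we have $(\theta-\theta')^T(F(\theta)-F(\theta'))>0$. So the map $(\nu,\theta)\mapsto(\nu,F(\theta)-p^D(\nu))$ is injective, and the images of $Z_+$ and $Z_-$ are also disjoint and compact. This proves item 1.

Let $3\delta$ be smaller than the distance between $Z_+$ and $Z_-$ and than the distance between their images. A continuous curve that stayed within $\delta$ of the secure sets would start near one part and end near the other, without ever leaving their disjoint $\delta$-neighborhoods. This is impossible, which proves item 2.
\end{proof}

Item 1 gives (d)$\Rightarrow$(a). If a control meets aim 3, then at each time $t$ its command is a continuous function of $\nu$. By item 2 the worst error is at least $\delta$ at every time, so aim 2 fails. This gives (c)$\Rightarrow$(a) and completes the proof of Theorem \ref{main}.

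The lemma also excludes the usual form of global stability. A globally asymptotically stable equilibrium of a locally Lipschitz time-invariant system depends continuously on parameters, by stability under persistent perturbations \cite{Kh}. So no such closed loop has a secure, globally asymptotically stable equilibrium for every $p^D(\nu)$.

\subsection{Size of the overload}
The proof of Lemma \ref{neg} uses, on at most two lines, windows that do not contain zero. We now give all lines the same window $[-\gamma,\gamma]$ and measure the obstruction.

A \emph{dispatch rule} is a continuous map from correctable disturbances to vectors $p^C$ satisfying (\ref{cl}). For example, if a control meets aims 1 and 3 and its commands converge uniformly on bounded sets of disturbances, then their limit is a dispatch rule. The \emph{overload} of a rule is the infimum of all $\Delta\ge0$ such that, for every correctable $p^D$, the equation $F(\theta)=p^C+p^D$ has a solution with $\|C^T\theta\|_\infty\le\gamma+\Delta$.

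Let $\Pi=C^T(CBC^T)^\dagger CB$ and $\rho=\|\Pi\|_\infty$. Row $e$ of $\Pi$ is the DC flow of a unit transfer between the ends of line $e$. This flow is acyclic, so it is a convex combination of simple paths. Hence $\rho\le n-1$.

\begin{theorem}\label{over}
Let all windows be $[-\gamma,\gamma]$ with $0<\gamma<\pi/2$.
\begin{enumerate}
\item On any network with $\rho\gamma^2\le1/2$, for any control limits and any $W\succ0$, the solution of the DC problem
\begin{equation}\label{dc}
\begin{gathered}
\min\ \tfrac12(p^C)^TWp^C\quad\text{subject to (\ref{cl}),}\\
CBC^T\eta=p^C+p^D,\qquad\|C^T\eta\|_\infty\le\gamma+\rho\gamma^3/6,
\end{gathered}
\end{equation}
is a dispatch rule with overload at most $\rho\gamma^3/2\le n\gamma^3/2$.
\item For every $n\ge10$ there is a network with $n$ buses and finite control limits on which every dispatch rule has overload at least $\min\{n\gamma^3/1000,\ \pi/2-\gamma\}$.
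\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bound.} We use the projection form of the power flow equations \cite{JB}. Put $f(a)=a-\sin a$, so that $|f(a)|\le|a|^3/6$. If $\theta$ is secure, the DC line angles for the injection $F(\theta)$ are
\[
\Pi\sin(C^T\theta)=C^T\theta-\Pi f(C^T\theta).
\]
So (\ref{dc}) is feasible for every correctable $p^D$. After elimination of $\eta$, it is a strictly convex quadratic program whose right hand sides are affine in $p^D$. The minimizer of such a program is continuous on the set of feasible parameters \cite{BM}.

Let $\chi=C^T\eta$ at the minimizer, and let $\gamma'=\gamma+\rho\gamma^3/2$. Then $\gamma'\le5\gamma/4$, so $(\gamma')^3\le2\gamma^3$. The map $x\mapsto\chi+\Pi f(x)$ sends the set $\{x\in\operatorname{Im}C^T:\|x\|_\infty\le\gamma'\}$ into itself, because
\[
\gamma+\rho\gamma^3/6+\rho(\gamma')^3/6\le\gamma' .
\]
By Brouwer's theorem it has a fixed point $x=C^T\theta$. This point satisfies $\Pi\sin x=\chi$. Multiplying by $CB$ and using $CB\Pi=CB$ gives $F(\theta)=p^C+p^D$.

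\emph{Lower bound.} Put $h=\gamma/4$ and $N=\lfloor(n-4)/6\rfloor\ge n/15$. Join each of two buses $i_-,i_+$ to each of two buses $j_1,j_2$ by a path of $N$ lines. Join $i_-$ to a further bus $j_0$ by a path of $2N+4$ lines. All these lines have $b_e=1$. Join $j_0$ to $i_+$ by one line with $b_e=\varepsilon$. This uses $6N+4$ buses, and any others are attached as leaves.

Only $j_1$ and $j_2$ are controlled, with $|p^C_{j_1}|\le2$ and $|p^C_{j_2}|\le\sin2h$. For $|\nu|\le2h$, the nonzero disturbances are
\[
p^D_{i_-}=d_-(\nu)-\sin h,\qquad p^D_{i_+}=d_+(\nu)-\varepsilon\sin\gamma,\qquad p^D_{j_0}=\sin h+\varepsilon\sin\gamma .
\]
They are correctable. Indeed, take a nominal pair and set $\theta_{i_\pm}=\pm Nh$, $\theta_{j_k}=-Nt_k$ for $k=1,2$, and $\theta_{j_0}=Nh+\gamma$. Interpolate linearly along the paths, and give each leaf the angle of its neighbor. This state is secure by (\ref{nom}), since $p^C_{j_k}=-2\cos h\sin t_k$.

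Consider a rule with overload less than $\pi/2-\gamma$. Power balance gives
\[
p^C_{j_1}+p^C_{j_2}=-4\cos^2h\,\sin\nu .
\]
Since $\cos^2h>1/2$ and $|p^C_{j_2}|\le\sin2h$, the difference $p^C_{j_1}-p^C_{j_2}$ is negative at $\nu=2h$ and positive at $\nu=-2h$. Fix a $\nu$ at which it vanishes, and any solution $\theta$ with $\|C^T\theta\|_\infty<\pi/2$.

Interior buses inject nothing, so the line angles along each path are equal. Put $y=(\theta_{i_+}-\theta_{i_-})/(2N)$. The line angle on the path from $i_\pm$ to $j_k$ then has the form $a_k\pm y$. The quantity $-p^C_{j_k}=\sin(a_k-y)+\sin(a_k+y)$ is strictly increasing in $a_k$ on the allowed interval, so $a_1=a_2=a$. Let $\beta$ be the line angle on the path from $j_0$ to $i_-$. The balances at $j_0$ and $i_\pm$ give
\[
\sin\beta=\sin h+O(\varepsilon),\qquad2\sin(a\pm y)=d_\pm(\nu)+O(\varepsilon),
\]
where each error term is at most $2\varepsilon$ in absolute value. By (\ref{gap}), $2y\le2h\cos h+O(\varepsilon)$. Hence
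\[
\theta_{j_0}-\theta_{i_+}=(2N+4)\beta-2Ny\ge\gamma+2Nh(1-\cos h)-O(N\varepsilon),
\]
with constants that do not depend on the rule or on $\nu$. For $h<\pi/8$ we have $1-\cos h\ge0.49h^2$. So $2Nh(1-\cos h)\ge0.98\,n\gamma^3/960>n\gamma^3/1000$. It remains to take $\varepsilon$ small.
\end{proof}

Thus a small angle limit does not by itself make the nonlinearity harmless. For any fixed $\gamma$, a large enough network forces every dispatch rule to take some line to an angle of $\pi/2$ or more, or to lose the equilibrium.

\subsection{Cost minimization}
The last lemma explains why the cost of \cite{KBD} is absent from the aims. It implies that, for some data, no control that meets aim 3 converges uniformly to the set of cheapest secure dispatches.

\begin{lem}
On any layout whose graph has a cycle, there are data and a compact curve of correctable disturbances along which no continuous map stays arbitrarily close to the minimizers of $|p^C|^2$ over $\mathcal P(p^D)$.
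\end{lem}
\begin{proof}
From a spanning tree delete a line that lies on a cycle of the graph. This splits $V$ into two connected sets joined by at least two lines. One of the sets, $Q$, contains two different ends $i,j$ of such lines. Let $B=I$. For $|t|\le h$, let $\theta(t)$ equal $t+h$ at $i$, $t$ on the rest of $Q$, and 0 outside $Q$. Give each line the smallest window containing its angles in this family.

Up to a common shift, these are the only vectors satisfying (\ref{ll}). Up to additive constants, $F_i$ and $F_j$ are positive multiples of $\sin(t+h)$ and $\sin t$. So the image of (\ref{ll}) under $F$ is not convex. Widen the windows slightly. The new image $Y$ is compact and still not convex, since a decreasing intersection of convex sets is convex.

A closed subset of $\mathbb R^n$ in which every point of the space has a unique nearest point is convex (the Bunt--Motzkin theorem \cite{BL}). So some point has two nearest points $y_1\ne y_2$ in $Y$. Let $p^D$ run along the segments from $y_1$ to this point and on to $y_2$. Choose the finite control limits so wide that they never bind. At a minimizer, $p^C+p^D$ is a nearest point to $p^D$ in $Y$. It equals $y_1$ before the corner and $y_2$ after it. No continuous map follows this jump with an error below $|y_1-y_2|/3$.
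\end{proof}

\section{Conclusion}\label{conc}
For lossless networks at fixed voltages, the passage from DC flows to sine flows has an exact boundary. Continuous corrective control with a guaranteed settling time is possible for all data if and only if no bus limited from above is linked to a bus limited from below. Where it is possible, communication between neighbors and a lag bound on the turbines are enough, and the grid reaches the secure state provided that it keeps synchronism. Where it is not, centralization and knowledge of the disturbance do not help.

A meshed grid that violates the condition can still have favorable parameters, since the criterion concerns all data on a layout. Otherwise there are three ways around the obstruction: ample one-directional flexibility at the linked buses, a discontinuous decision between operating modes, or a tolerance on the line limits. For a common limit with $n\ge10$ and $n\gamma^2\le1/2$, the tolerance needed in the worst case is of order $n\gamma^3$. Variable voltages, inter-area schedules on several lines, and explicit bounds on the convergence rate remain open.

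\begin{thebibliography}{99}
\bibitem{MZL} E. Mallada, C. Zhao, S. Low, Optimal load-side control for frequency regulation in smart grids, {\it IEEE Transactions on Automatic Control}, vol. 62, no. 12, 2017.
\bibitem{ZMLB} C. Zhao, E. Mallada, S. Low, J. Bialek, A unified framework for frequency control and congestion management, {\it Power Systems Computation Conference}, 2016.
\bibitem{WL} Z. Wang, F. Liu, S. H. Low, C. Zhao, S. Mei, Distributed frequency control with operational constraints, Part II: Network power balance, arXiv:1703.00083.
\bibitem{KBD} O. O. Khamisov, J. Bialek, A. Dymarsky, Stability of disturbance based unified control, arXiv:1811.12320.
\bibitem{TP} S. Trip, C. De Persis, Optimal frequency regulation in nonlinear power networks including turbine-governor dynamics, arXiv:1509.07617.
\bibitem{KML} A. Kasis, N. Monshizadeh, I. Lestas, A distributed scheme for secondary frequency control with stability guarantees and optimal power allocation, arXiv:1806.11449.
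\bibitem{SPS} T. Stegink, C. De Persis, A. van der Schaft, A unifying energy-based approach to stability of power grids with market dynamics, {\it IEEE Transactions on Automatic Control}, vol. 62, no. 6, 2017.
\bibitem{KCBL} O. O. Khamisov, T. S. Chernova, J. W. Bialek, S. H. Low, Corrective control: stability analysis of Unified Controller combining frequency control and congestion management, arXiv:1806.10303.
\bibitem{HH} A. Hauswirth, Z. He, S. Bolognani, G. Hug, F. D\"orfler, Optimization algorithms as robust feedback controllers, arXiv:2103.11329.
\bibitem{LH} B. C. Lesieutre, I. A. Hiskens, Convexity of the set of feasible injections and revenue adequacy in FTR markets, {\it IEEE Transactions on Power Systems}, vol. 20, no. 4, 2005.
\bibitem{ZT} B. Zhang, D. Tse, Geometry of injection regions of power networks, {\it IEEE Transactions on Power Systems}, vol. 28, no. 2, 2013.
\bibitem{ZL} F. Zhou, S. H. Low, Conditions for exact convex relaxation and no spurious local optima, arXiv:2102.11946.
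\bibitem{BV} D. Bienstock, A. Verma, Strong NP-hardness of AC power flows feasibility, arXiv:1512.07315.
\bibitem{Du} R. J. Duffin, Topology of series-parallel networks, {\it Journal of Mathematical Analysis and Applications}, vol. 10, 1965.
\bibitem{BS} R. Brandenberg, P. Stursberg, Extremal solutions for network flow with differential constraints: a generalization of spanning trees, arXiv:2308.07396.
\bibitem{BH} A. R. Bergen, D. J. Hill, A structure preserving model for power system stability analysis, {\it IEEE Transactions on Power Apparatus and Systems}, vol. PAS-100, no. 1, 1981.
\bibitem{LL} J. Lavaei, S. H. Low, Zero duality gap in optimal power flow problem, {\it IEEE Transactions on Power Systems}, vol. 27, no. 1, 2012.
\bibitem{Di} R. Diestel, {\it Graph Theory}, 5th ed., Springer, 2017.
\bibitem{Po} B. T. Polyak, Gradient methods for the minimisation of functionals, {\it USSR Computational Mathematics and Mathematical Physics}, vol. 3, no. 4, 1963.
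\bibitem{GA} P. Gahinet, P. Apkarian, A linear matrix inequality approach to $H_\infty$ control, {\it International Journal of Robust and Nonlinear Control}, vol. 4, 1994.
\bibitem{Kh} H. K. Khalil, {\it Nonlinear Systems}, 3rd ed., Prentice Hall, 2002, Chapter 9.
\bibitem{JB} S. Jafarpour, F. Bullo, Synchronization of Kuramoto oscillators via cutset projections, {\it IEEE Transactions on Automatic Control}, vol. 64, no. 7, 2019.
\bibitem{BM} A. Bemporad, M. Morari, V. Dua, E. N. Pistikopoulos, The explicit linear quadratic regulator for constrained systems, {\it Automatica}, vol. 38, no. 1, 2002.
\bibitem{BL} J. M. Borwein, A. S. Lewis, {\it Convex Analysis and Nonlinear Optimization}, 2nd ed., Springer, 2006, Section 9.2.
\end{thebibliography}
\end{document}
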